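# Beyond Affiliation: Near-Optimal Auctions for Gaussian Dependence with Few Near-Substitutes

Claude

*Autonomous unpublished manuscript*

## Abstract

Advertisers who compete for a place in an assistant's answer need not agree on what a conversation is worth. A detail that attracts one of them can put off another. Sheng and Guo give a revenue-optimal auction for one slot when values are normal or log-normal and no partial correlation is negative. We allow correlations of both signs, any fixed number of slots, and a Gaussian copula with arbitrary continuous marginals that have interval support and finite mean. Our one restriction on the correlations is that each bidder has a bounded number of rivals whose partial correlation with it is close to −1. For every fixed $\varepsilon>0$, we give a randomized dominant-strategy auction that earns a $1-\varepsilon$ fraction of the optimal revenue when the prior is correct. It uses a number of real-arithmetic operations polynomial in the number of bidders and in the logarithm of the price range, although the exponent is very large. The best general guarantees we know of for such priors are about $0.731$ for one slot and $1/2$ for several identical slots. We also show that without the restriction, selling only to a fixed number of top bidders can lose a constant fraction of the revenue, even under a normal prior.

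**Keywords:** optimal auction design; correlated values; negative dependence; Gaussian copula; position auctions

## 1 Introduction

A traveler asks an assistant where to stay for a week in Lisbon, and the answer has room for a few sponsored suggestions. A hotel chain and an apartment agency both want one. If the conversation hints that the traveler plans to cook, it is worth more to the agency and less to the hotel. A high bid from one is then evidence of a low value for the other, and the platform should be able to use that evidence.

Sheng and Guo [1] treat the opposite case. Their auction, AffMyerson, sells one slot to the highest nonnegative conditional virtual value. They prove it truthful and revenue-optimal for normal and log-normal priors whose precision matrix is an M-matrix, that is, whose partial correlations are all nonnegative (their Theorems 5.5, 5.7 and 5.9). They list negative dependence and multiple slots as limitations. This paper addresses both, at the price of an arbitrarily small share of the revenue.

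**Why the sign matters, and how we get around it.** Under negative dependence, raising a bid can help a rival's virtual value more than one's own, so ranking by virtual value is no longer truthful. A natural replacement is to shortlist the highest bidders and optimize among them. This has a known weakness [6]. The platform wants a *backstop*, a bidder who takes a slot when the leaders decline their prices. But a backstop's bid cannot freely be used to set those prices, and every shortlisted bid may be needed for that purpose.

We show that, under our assumption, a long enough shortlist contains bidders whose exact bids carry almost no information. Such a bidder has narrowly won a comparison with other bidders, so its bid is nearly determined by theirs. We call it *quiet*. Quiet bidders can serve as backstops at almost no cost.

**Contributions.**

1. **Near-optimal revenue with correlations of either sign.** Suppose the prior has a Gaussian copula and each bidder has boundedly many near-substitutes (Assumption 1). For a fixed number of slots, our auction, Shortlist, earns $(1-\varepsilon)$ times the optimum in polynomial time (Theorem 5.5). No regularity of the marginals is needed.
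2. **A much larger family of priors.** The family contains both families of [1]. It also contains the priors whose partial correlations are all at least $-0.999$, and factor models with a fixed number of factors and loadings of any sign (Proposition 3.1).
3. **Truthfulness needs no sign condition.** The auction is truthful whichever Gaussian copula it is given, correct or not (Theorem 5.6).
4. **A limit for shortlists.** If large groups of near-substitutes are allowed, no fixed shortlist length comes close to the optimum for all normal priors (Proposition 5.7).

## 2 Related Work

**Exact optimality.** Myerson [2] solves the independent case. Roughgarden and Talgam-Cohen [3] extend his auction to affiliated, regular priors in matroid settings, and [1] verifies their conditions for M-matrix Gaussians. These results need the greedy rule to be monotone. Guo, Liu and Conitzer [9] repair non-monotone greedy rules with verified neural networks and evaluate the revenue empirically.

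**Approximation under correlation.** Ronen's lookahead auction [4] earns half the optimum. Dobzinski, Fu and Kleinberg [5] solve a linear program for the $k$ highest bidders. Chen, Hu, Lu and Wang [7] show that its guarantee tends to $e/(e+1)\approx0.731$, and Dobzinski and Uziely [6] show that this limit is tight for general priors. Chawla, Fu and Karlin [8] obtain $1/2$ for matroids. For two bidders, Papadimitriou and Pierrakos [10] give an approximation scheme.

Our mechanism is a discretized version of the one in [5], and their analysis already uses a reserve bidder who buys at the cutoff price. What is new is the proof that it approaches the optimum for the priors above, together with a discretization whose size does not depend on the condition number. The counterexample in Proposition 5.7 adapts the idea of [6] to normal priors. The telescoping identity in Lemma 5.2 also appears in Feldman's harmonic sampling [11]. Lemma 5.1 is an elementary statement in the spirit of Bourgain and Tzafriri's restricted invertibility [12].

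## 3 Model and Preliminaries

### 3.1 Environment

There are $n$ bidders and $r$ slots with click rates $1=\alpha_1\ge\dots\ge\alpha_r\ge0$. Each bidder takes at most one slot and has a private value $s_i$ per click. The expected click vectors that a lottery can deliver form the convex, downward-closed set
$$\mathcal X=\Big\{x\ge0:\ \sum_{i\in S}x_i\le\sum_{q\le\min(|S|,r)}\alpha_q\ \text{ for all }S\Big\}.$$
The setting of [1] is $r=1$.

A *Gaussian copula prior* has $s_i=\tau_i(y_i)$ and $\mathbf y\sim\mathcal N(0,Q^{-1})$. Here $Q\succ0$ is scaled so that $Q_{ii}=1$, each $\tau_i:\mathbb R\to\mathbb R$ is continuous and strictly increasing, and $\mathbb E[s_i^+]<\infty$. Affine $\tau_i$ give the normal family, and their exponentials give the log-normal family. Bids lie in the range of $\tau_i$, so we use $\mathbf s$ and $\mathbf y$ interchangeably. The partial correlation of $y_i$ and $y_j$ is $-Q_{ij}$.

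**Assumption 1 (Few near-substitutes).** *Fix $\gamma\in(0,1]$ and an integer $\omega\ge1$. Call $j\ne i$ a near-substitute of $i$ if $Q_{ij}>1-\gamma$. The prior is a Gaussian copula prior in which every bidder has fewer than $\omega$ near-substitutes.*

A *rule* is a measurable map $x$ from bid profiles to $\mathcal X$ such that $x_i$ is nondecreasing in $s_i$ and is zero for $s_i<0$. We extend $x_i$ by zero below the range of $\tau_i$ and by its supremum above that range. The payments are
$$p_i(\mathbf s)=s_ix_i(\mathbf s)-\int_0^{s_i}x_i(t,\mathbf s_{-i})\,dt.\tag{1}$$
By Myerson's characterization [2, 3], this mechanism is dominant-strategy truthful for risk-neutral bidders. Charging $p_i/x_i$ per click makes it individually rational for every outcome of the lottery. Conversely, every truthful, ex-post individually rational mechanism without positive transfers allocates by a rule and charges at most (1). Let $\mathrm{OPT}$ be the supremum of expected revenue over rules. This is the benchmark of [1].

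Payment (1) is linear in $x_i$. It is at least $vx_i$ if $x_i$ vanishes below $v$, and at most $vx_i$ if $x_i$ is constant above $v\ge0$. Write $s_{(1)}\ge s_{(2)}\ge\cdots$ for the ordered values, with ties broken by index. A second-price auction and a posted price show that
$$\mathrm{OPT}\ge\mathbb E[s_{(2)}^+],\qquad \mathrm{OPT}\ge v\Pr[s_i>v]\quad(v>0).\tag{2}$$

### 3.2 Conditioning on a Box

A *box* with *free set* $F$ fixes $y_j$ for $j\notin F$ and restricts each $y_i$, $i\in F$, to an upper half-line or to all of $\mathbb R$. On a box, the prior is a Gaussian with precision $Q_{FF}$ restricted to a convex set. The Brascamp–Lieb inequality [13] states that any such law, whatever the mean of the Gaussian, satisfies
$$\mathrm{Cov}(\mathbf y_F)\preceq Q_{FF}^{-1}.\tag{3}$$

Suppose the profiles are partitioned into boxes. On each box, take a feasible allocation that serves only free bidders with nonnegative values and is monotone within the box. These allocations glue into a rule, because a free bidder who raises its bid stays in its box. We call this *gluing*. A free bidder receives nothing below its half-line, which can only increase (1).

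### 3.3 Why Few Near-Substitutes?

The M-matrix condition excludes every negative partial correlation. Assumption 1 excludes only large groups of correlations near $-1$.

**Proposition 3.1 (Priors covered).** *A Gaussian copula prior satisfies Assumption 1 in each of these cases.*

| Condition on $\mathbf y$ | $(\gamma,\omega)$ |
|---|---|
| (a) $Q$ is an M-matrix | $(1,1)$ |
| (b) all partial correlations are at least $-1+\gamma$ | $(\gamma,1)$ |
| (c) each row of $Q$ has at most $d$ positive off-diagonal entries | $(1,d+1)$ |
| (d) $\mathrm{Var}(y_i\mid\mathbf y_{-i})\ge\lambda\,\mathrm{Var}(y_i)$ for all $i$, with $\lambda>0$ | $(\lambda/2,1)$ |
| (e) the covariance is positive diagonal plus positive semidefinite of rank $d$ | $(1/8,d+1)$ |

Proof: Appendix S1. By (d), every covariance matrix qualifies once a fixed share of each variance is independent noise.

## 4 The Shortlist Mechanism

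### 4.1 Menus on a Grid

The mechanism receives the prior, a shortlist length $N\le n$, an accuracy $\eta=\varepsilon/12$, and a *price bracket* $0<\underline v\le\bar v$. The bracket is *valid* if
$$\underline v\le\mathrm{OPT}\qquad\text{and}\qquad\sum_i\mathbb E(s_i-\bar v)^+\le\eta\,\mathrm{OPT}.$$
Put $B=2+\ln(\bar v/\underline v)$. Appendix S1 gives explicit valid brackets with small $B$ for both families of [1]. The mechanism uses prices $v_b=(1+\eta)^b\eta\underline v/r$ for $b=0,\dots,\Lambda-1$, ending with the first that is at least $\bar v$.

Let $T$ be the $N$ highest bidders. Factor $Q_{TT}=U^\top U$ and set
$$\mathbf g=U\big(\mathbf y_T+Q_{TT}^{-1}Q_{T,-T}\,\mathbf y_{-T}\big).$$
For a fixed set $T$ and given $\mathbf y_{-T}$, the vector $\mathbf g$ has the standard Gaussian density $\phi$. Raising bid $i$ moves $\mathbf g$ along the column $u_i$ of $U$, which is a unit vector. Let $C_{ib}$ be the polyhedron of all $\mathbf g$ at which $T$ is the shortlist and $s_i>v_b$.

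Each bidder $i\in T$ gets its own grid. In an orthonormal frame with first axis $u_i$, cut the cube $[-L,L)^N$ into half-open cells of side $\kappa$. Appendix S5 fixes $L$ and $\kappa$. A *menu* $\xi_{ib}:\mathbb R^N\to[0,1]$ is constant on each cell and nondecreasing along $u_i$. It keeps its last value as one leaves the cube in direction $u_i$, and is zero everywhere else.

### 4.2 Allocation and Payment

With a fixed deterministic solver, choose menus to maximize
$$\sum_{i\in T}\sum_b\sum_{\text{cells }D}v_b\,\xi_{ib}(D)\,\mathrm{vol}(D\cap C_{ib})\inf_D\phi\tag{4}$$
subject to $\big(\sum_b\xi_{ib}(\mathbf g)\big)_{i\in T}\in\mathcal X$ for every $\mathbf g\in\mathbb R^N$. This is a finite linear program, and it depends on the bids only through $T$ and $\mathbf y_{-T}$. Bidder $i\in T$ receives
$$x_i=\sum_b\mathbf 1_{C_{ib}}(\mathbf g)\,\xi_{ib}(\mathbf g)$$
and pays (1). The other bidders receive nothing.

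### 4.3 Comparison with AffMyerson

For $s_i=\mu_i+\sigma_iy_i$, AffMyerson ranks bidders by $\psi_i=s_i-\sigma_iR((Q\mathbf y)_i)$, where $R$ is the Mills ratio. That ranking cannot be kept once the sign condition fails.

**Proposition 4.1.** *For two bidders and any $Q_{12}\in(0,1)$, there are normal marginals with positive means for which AffMyerson is not monotone.*

*Proof.* Take $\sigma_1Q_{12}>2\sigma_2$ and $\mu_i=1+\sigma_iR(0)$. At $\mathbf y=0$ both virtual values equal $1$. Since $R'(0)=-1$, the derivative of $\psi_2-\psi_1$ in $y_2$ there is $2\sigma_2-\sigma_1Q_{12}<0$. So bidder 2 wins just below this bid and loses just above it. ∎

## 5 Theoretical Analysis

We first find quiet bidders and show that they can act as backstops. The revenue guarantee, truthfulness and the counterexample follow.

### 5.1 Quiet Bidders

The first lemma is the only place where the bound on near-substitutes is used.

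**Lemma 5.1 (A pool with bounded variance).** *Under Assumption 1, let $K$ and $P_0$ be disjoint sets of bidders, with $|K|=k$ and $|P_0|>\omega(3/\sqrt\gamma)^{k+2p}$. There is $P\subseteq P_0$ of size $p$ such that, for $F=K\cup P$, we have $(Q_{FF}^{-1})_{jj}\le16/\gamma^2$ for all $j\in P$.*

**Lemma 5.2 (A narrow lead).** *On a box with free set $F$, suppose $m\ge8$ free bidders have $(Q_{FF}^{-1})_{jj}\le V$. Let $Y_j$ be $y_j$ minus its mean on the box. In some subset of at least two of these bidders, the expected gap between the largest and the second-largest $Y_j$ is at most $\sqrt{8V/\ln m}$.*

**Lemma 5.3 (Near-independence).** *Consider a box with law $\nu$ whose free set is a disjoint union $K\cup J$. Suppose the half-line of each $j\in J$ has a finite endpoint $a_j$. Let $\nu^\otimes$ be the product of the marginals of the block $\mathbf y_K$ and of the single coordinates $y_j$, $j\in J$. Their total variation distance satisfies*
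$$\Delta:=d_{\mathrm{TV}}(\nu,\nu^\otimes)\le\Big(\sum_{j\in J}\mathbb E_\nu[y_j-a_j]\Big)^{1/2}.$$

Proofs: Appendix S2.

The next lemma lets quiet bidders take over everything a rule gives to bidders outside a core $K$. It holds even when the marginals have heavy tails.

**Lemma 5.4 (Backstops).** *In the setting of Lemma 5.3, let $|K|=k\ge1$ and $|J|=M\ge r$. Suppose the free values have finite means and are at least $c>0$ throughout the box. Let $h\ge c$. For every rule $x$ with payments $p$, there is a feasible monotone allocation on the box that serves only $K\cup J$ and earns at least*
$$\mathbb E_\nu\Big[\sum_{i\in K}p_i+c\sum_{i\notin K}x_i-r\min\{s_{(2)},h\}\mathbf 1\{s_{(1)}>h\}\Big]-h\Big(2(k+r)\Delta+\frac{kr}{\sqrt M}\Big).$$

Proof: Appendix S3.

### 5.2 Near-Optimality

We count real arithmetic operations, comparisons, square roots, exponentials, and evaluations of $\tau_i$ and $\tau_i^{-1}$.

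**Theorem 5.5 (Near-optimal revenue).** *Fix $\varepsilon\in(0,1)$, $r$, $\gamma$ and $\omega$. There is an explicit $N^*=N^*(\varepsilon,r,\gamma,\omega)$ such that the following hold for every $n$ and every prior satisfying Assumption 1.*

*(i) Some rule that serves only the $N^*$ highest bidders earns at least $(1-\varepsilon/2)\,\mathrm{OPT}$.*

*(ii) Run with the true prior, a valid bracket and $N=\min\{n,N^*\}$, Shortlist earns at least $(1-\varepsilon)\,\mathrm{OPT}$. It prices each auction in $(nB)^{O(1)}$ operations, where the constants depend only on $\varepsilon,r,\gamma,\omega$.*

The proof of (i) sets aside a small random part of the shortlist and splits a pool drawn from it into groups. The narrow winner of each group is quiet, and Lemma 5.4 turns these winners into backstops. The proof of (ii) smooths the resulting rule and rounds it down to the grid. Full proofs are in Appendices S4 and S5.

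### 5.3 Truthfulness under an Estimated Prior

**Theorem 5.6 (Truthfulness for every Gaussian copula).** *Run Shortlist with any Gaussian copula prior, any $N$ and any bracket. On the bid space of that prior, it is dominant-strategy truthful for risk-neutral bidders and ex-post individually rational. The prior need not be correct and need not satisfy Assumption 1.*

*Proof.* Fixing $T$ and $\mathbf y_{-T}$ partitions the profiles into boxes with free set $T$. The menus are the same throughout a box. Both $\xi_{ib}$ and $\mathbf 1_{C_{ib}}$ are nondecreasing along $u_i$, and the allocation is feasible because $\mathcal X$ is downward closed. Gluing gives a rule, and (1) makes it truthful and individually rational. ∎

### 5.4 Large Groups of Near-Substitutes

**Proposition 5.7.** *There is an absolute constant $\varepsilon_0>0$ with the following property. For every $N\ge2$ there is a normal prior with positive means, for one slot, under which every rule serving only the $N$ highest bidders earns at most $(1-\varepsilon_0)\,\mathrm{OPT}$.*

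Proof: Appendix S6. Thus Theorem 5.5(i) is false if the bound on near-substitutes is simply removed.

## 6 Scope and Limitations

(i) The guarantee is approximate. For one slot and the two families of [1], AffMyerson remains exactly optimal and far faster.

(ii) Our bound on $N^*$ is a tower of exponentials of height $O(r/\varepsilon)$. The result settles polynomial-time approximability for these priors, but it does not give a practical shortlist length. We report no experiments.

(iii) The number of slots is fixed, values are private, and the auction is randomized.

(iv) The revenue guarantee assumes that the prior is correct.

(v) Proposition 5.7 concerns only shortlists chosen by bid. Whether another polynomial-time auction is near-optimal for every covariance matrix remains open.

---

# Supplementary Material

## S1 Priors and price brackets

**Proof of Proposition 3.1.** Cases (a)–(c) are immediate.

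In case (d), $\mathrm{Var}(y_i\mid\mathbf y_{-i})=1$, so
$$\frac1{1-Q_{ij}^2}=\mathrm{Var}(y_i\mid\mathbf y_{-\{i,j\}})\le\mathrm{Var}(y_i)\le\frac1\lambda.$$
Hence $Q_{ij}\le\sqrt{1-\lambda}\le1-\lambda/2$.

In case (e), the Woodbury formula gives vectors $w_j\in\mathbb R^d$ with $Q_{jl}=-\langle w_j,w_l\rangle$ for $j\ne l$. Write $Q$ as the Gram matrix of unit vectors $u_j$. If $Q_{ij}>7/8$, then $\|u_i-u_j\|<1/2$. So any two indices $j\ne l$ among $i$ and its near-substitutes have $\|u_j-u_l\|<1$, and thus $Q_{jl}>0$. Their vectors $w_j$ have pairwise negative inner products, and $\mathbb R^d$ contains at most $d+1$ such vectors. ∎

**Valid brackets.** Let $\underline v>0$ be the revenue of a posted price, and let $W\ge\sum_i\mathbb E[(s_i^+)^2]$. Since $(s-v)^+\le(s^+)^2/v$, the choice $\bar v=W/(\eta\underline v)$ is valid.

- For normal values with means $\mu_i$ and standard deviations $d_i$, post $w=\max_i(\mu_i^++d_i)$ to the maximizing bidder and take $W=nw^2$. Then $B=O(1+\ln(n/\varepsilon)+\max_i(\mu_i^-/d_i)^2)$.
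- For log-normal values, post the largest median to its bidder and take $W=\sum_i\mathbb E[s_i^2]$. Then $B=O(1+\ln(n/\varepsilon)+\max_i\mathrm{Var}(\ln s_i))$.

## S2 Quiet bidders

**Proof of Lemma 5.1.** Write $Q$ as the Gram matrix of unit vectors $u_i$. Repeatedly keep a member of $P_0$ and discard its near-substitutes. This leaves more than $(3/\sqrt\gamma)^{k+2p}$ vectors with pairwise squared distances at least $2\gamma$.

Consider those within distance $\sqrt\gamma/2$ of a given $d$-dimensional subspace. By Pythagoras, their projections onto it are $\sqrt\gamma$-separated points of the unit ball. Comparing volumes, there are at most $(1+2/\sqrt\gamma)^d\le(3/\sqrt\gamma)^d$ of them. We can therefore pick $2p$ vectors in turn, each at squared distance more than $\gamma/4$ from the span of $\{u_i:i\in K\}$ and the earlier picks.

Project the picks onto the orthogonal complement of $\{u_i:i\in K\}$. Their Gram determinant exceeds $(\gamma/4)^{2p}$. While some projected vector has squared distance less than $(\gamma/4)^2$ from the span of the remaining ones, delete it. Each deletion multiplies the determinant by more than $(4/\gamma)^2$. The determinant never exceeds $1$, so there are fewer than $p$ deletions.

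Let $P$ be any $p$ survivors. Then $(Q_{FF}^{-1})_{jj}$ is the reciprocal of the squared distance from $u_j$ to the span of the other vectors of $F$. It is therefore at most $16/\gamma^2$. ∎

**Proof of Lemma 5.2.** Tilting the law on the box by $e^{\lambda Y_j}$ only moves the mean of the underlying Gaussian. By (3), the second derivative of $\lambda\mapsto\ln\mathbb Ee^{\lambda Y_j}$ is thus at most $V$. Hence $\mathbb Ee^{\lambda Y_j}\le e^{V\lambda^2/2}$, which gives $\mathbb E\max_jY_j\le\sqrt{2V\ln m}$.

Let $b_t$ and $g_t$ be the expected maximum and the expected gap in a uniformly random subset of size $t$. Removing a random member removes the leader with probability $1/t$, so $b_t-b_{t-1}=g_t/t$. Since $b_1=0$,
$$\sum_{t=2}^m\frac{g_t}{t}\le\sqrt{2V\ln m}.$$
For $m\ge8$ we have $\sum_{t=2}^m1/t\ge\frac12\ln m$. So some $g_t$ is at most $\sqrt{8V/\ln m}$, and some subset of size $t$ does at least as well as the average. ∎

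**Proof of Lemma 5.3.** The density of $\nu$ is log-concave, and so are its marginals, by Prékopa's theorem. Thus $D_j=y_j-a_j\ge0$ has increasing hazard rate, and $\mathbb E(D_j-t)^+\le\Pr[D_j>t]\,\mathbb ED_j$. Integrating over $t\ge0$ gives $\mathbb ED_j^2\le2(\mathbb ED_j)^2$. Therefore
$$S:=\sum_{j\in J}\mathrm{sd}(y_j)\le\sum_{j\in J}\mathbb E[y_j-a_j].$$

The logarithm of $d\nu/d\nu^\otimes$ equals $-W$ plus a sum of functions of single blocks, where
$$W=\sum_{j\in J}y_j\sum_{i\in K}Q_{ji}y_i+\sum_{j<j'\in J}Q_{jj'}y_jy_{j'}.$$
The single-block terms are integrable, since log-concave densities have finite entropy and finite moments. They have the same expectation under both laws. With $z_j=\sum_{i\in K\cup J}Q_{ji}y_i$, we obtain
$$\begin{aligned}
\mathrm{KL}(\nu\|\nu^\otimes)+\mathrm{KL}(\nu^\otimes\|\nu)&=\mathbb E_{\nu^\otimes}W-\mathbb E_\nu W\\
&=-\sum_{j\in J}\mathrm{Cov}_\nu(y_j,z_j)+\sum_{j\le j'\in J}Q_{jj'}\mathrm{Cov}_\nu(y_j,y_{j'}).
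\end{aligned}$$
By (3), $\mathrm{Var}_\nu(z_j)\le Q_{jj}=1$. Also $|Q_{jj'}|\le1$, so the right side is at most $S+S^2$. If $S\le1$, Pinsker's inequality gives $\Delta\le\sqrt S$. If $S>1$, that bound is trivial. ∎

## S3 Proof of Lemma 5.4

**Step 1: split each allocation at $h$.** For $i\in K$ define
$$\ell_i=x_i(\min\{s_i,h\},\mathbf s_{-i}),\qquad e_i=x_i-\ell_i,\qquad\bar\ell_i=x_i(h,\mathbf s_{-i}).$$
Both $\ell_i$ and $e_i$ are nondecreasing in $s_i$. Their payments satisfy $p_i=p_i^\ell+p_i^e$ and $p_i^\ell\le\min\{s_i,h\}\ell_i$.

Let $\chi_i$ indicate that no *other* member of $K$ bids above $h$. Let $\chi$ indicate that no member of $K$ does. Define
$$\varrho_i=\sup_{t\ge h}t\Pr_\nu[s_i>t\mid\mathbf y_{-i}],\qquad\hat\varrho_i=\min\{\varrho_i,h\}.$$
Let $t_i\ge h$ be the smallest maximizer. It exists whenever the conditional mean is finite; on the remaining null set put $t_i=h$.

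For fixed $\mathbf y_{-i}$, the allocation $e_i$ is a mixture of posted prices that are at least $h$, with total weight at most $1-\bar\ell_i$. Hence
$$\mathbb E_\nu[p_i^e\mid\mathbf y_{-i}]\le(1-\bar\ell_i)\varrho_i\le\varrho_i-\bar\ell_i\hat\varrho_i.\tag{5}$$

**Step 2: bound the benchmark.** Discard $p_i^\ell$ when $\chi_i=0$, and discard $c\sum_{i\notin K}x_i$ when $\chi=0$. Both events imply $s_{(1)}>h$. Each discarded term is at most $\min\{s_{(2)},h\}$ per click, and there are at most $r$ clicks. The total discarded is therefore at most $r\min\{s_{(2)},h\}\mathbf 1\{s_{(1)}>h\}$.

For profiles $\mathbf y',\mathbf y$ in the box with the same bids on $K$, put
$$\Psi(\mathbf y',\mathbf y)=\sum_{i\in K}\chi_i\big[p_i^\ell(\mathbf y')-\bar\ell_i(\mathbf y')\hat\varrho_i(\mathbf y)\big]+c\,\chi\sum_{i\notin K}x_i(\mathbf y').$$
This lies in $[-kh,rh]$. Also put
$$Z=\mathbb E_\nu\sum_{i\in K}\big[(1-\chi_i)p_i^e+\chi_i\varrho_i\big].$$
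By (5), the expectation in the lemma is at most $Z+\mathbb E_\nu\Psi(\mathbf y,\mathbf y)$.

**Step 3: the new allocation.** Choose a uniformly random $J'\subseteq J$ of size $r$. Form $\mathbf y'$ from $\mathbf y$ by replacing each $y_j$, $j\in J'$, with an independent draw from its marginal under $\nu$. Allocate as follows.

- If $i\in K$ and $\chi_i=0$, give $e_i(\mathbf y)$.
- If $i\in K$, $\chi_i=1$ and $\varrho_i(\mathbf y)\le h$, give $\ell_i(\mathbf y')+(1-\bar\ell_i(\mathbf y'))\mathbf 1\{s_i>t_i(\mathbf y)\}$.
- If $i\in K$, $\chi_i=1$ and $\varrho_i(\mathbf y)>h$, give $\mathbf 1\{s_i>t_i(\mathbf y)\}$.
- Give each $j\in J'$ the amount $(\chi/r)\sum_{i\notin K}x_i(\mathbf y')$.

The case that applies to $i\in K$ does not depend on $s_i$, and each formula is monotone in $s_i$. The allocation of $j\in J'$ does not depend on $s_j$ within the box, so $j$ pays at least $c$ per click.

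For feasibility there are three cases.

- If no member of $K$ exceeds $h$, each $i\in K$ gets at most $x_i(\mathbf y')$. The slots that the lottery for $x(\mathbf y')$ assigns outside $K$ go to $J'$ by a uniformly random injection.
- If exactly one member exceeds $h$, it gets at most $1$ and everyone else gets zero.
- If two or more do, each $i\in K$ gets at most $x_i(\mathbf y)$ and $J'$ gets zero.

Averaging over $J'$ and the fresh draws preserves monotonicity and feasibility.

When $\chi_i=1$, the conditional expected payment of $i$, given $\mathbf y_{-i}$ and the draws, is at least
$$\mathbb E[p_i^\ell(\mathbf y')\mid\cdot\,]+\varrho_i(\mathbf y)-\bar\ell_i(\mathbf y')\hat\varrho_i(\mathbf y).$$
For $\varrho_i\le h$ this is the linearity of payments. For $\varrho_i>h$ it follows from $p_i^\ell\le h\bar\ell_i$. So the new allocation earns at least $Z+\mathbb E_\nu\Psi(\mathbf y',\mathbf y)$.

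**Step 4: compare.** Drawing $\mathbf y$ from $\nu^\otimes$ instead of $\nu$ changes each expectation of $\Psi$ by at most $(k+r)h\Delta$. Under $\nu^\otimes$, the profiles $\mathbf y$ and $\mathbf y'$ have the same law, so we may replace $\Psi(\mathbf y,\mathbf y)$ by $\Psi(\mathbf y',\mathbf y')$. Thus
$$\mathbb E_\nu\Psi(\mathbf y,\mathbf y)-\mathbb E_\nu\Psi(\mathbf y',\mathbf y)\le2(k+r)h\Delta+\sum_{i\in K}\mathbb E_{\nu^\otimes}\big|\hat\varrho_i(\mathbf y)-\hat\varrho_i(\mathbf y')\big|.\tag{6}$$

Given $\mathbf y_{-i}$, the law of $y_i$ under $\nu$ is $\mathcal N(-\sum_{l\ne i}Q_{il}y_l,1)$ restricted to a fixed half-line. This law increases stochastically with its location parameter. Hence $\hat\varrho_i$ is monotone in each $y_j$, $j\in J$, in a fixed direction $\sigma_j\in\{\pm1\}$.

We finish with the standard influence bound for monotone functions. Work under $\nu^\otimes$ and fix $\mathbf y_K$. Let $U_j$ be the quantile of $y_j$, and let $\mathbf y^{(j)}$ be $\mathbf y$ with coordinate $j$ redrawn. For $f=\hat\varrho_i\in[0,h]$, monotonicity gives
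$$\mathbb E|f(\mathbf y)-f(\mathbf y^{(j)})|=2\sigma_j\,\mathbb E[f\cdot(2U_j-1)].$$
The $U_j$ are independent and uniform, so by Cauchy–Schwarz
$$\sum_{j\in J}\mathbb E|f(\mathbf y)-f(\mathbf y^{(j)})|=2\,\mathbb E\Big[(f-h/2)\sum_{j\in J}\sigma_j(2U_j-1)\Big]\le h\sqrt M.$$
Redrawing $r$ random coordinates one at a time therefore changes $f$ by at most $rh/\sqrt M$ in expectation. Substituting into (6) proves the lemma. ∎

## S4 Proof of Theorem 5.5(i)

**Constants.** Let $G=\lceil18r/\varepsilon\rceil$. For an integer $k\ge1$, define $M$, $\delta$, $m$ and $N(k)$ by
$$M=(krG^{G+1})^2,\qquad2(k+r)\sqrt{M\delta}=G^{-G-1},\qquad m=\big\lceil e^{128/(\gamma\delta)^2}\big\rceil,$$
$$N(k)=G\Big(\big\lfloor\omega(3/\sqrt\gamma)^{k+2Mm}\big\rfloor+1\Big).$$
Set $k_0=1$, $k_{t+1}=N(k_t)$ and $N^*=k_G$. If $n\le N^*$, the claim is trivial. Assume $n>N^*$, and fix a rule $x$ earning at least $(1-1/G)\,\mathrm{OPT}$.

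**Step 1: choose the sizes.** The $G$ quantities $\mathbb E[s^+_{(k_t+1)}-s^+_{(k_{t+1}+1)}]$ telescope, and by (2) their sum is at most $\mathrm{OPT}$. So for some $k=k_t$ and $N=k_{t+1}$, with $c=s^+_{(N+1)}$,
$$\mathbb E[s^+_{(k+1)}-c]\le\mathrm{OPT}/G.\tag{7}$$

**Step 2: choose the cap.** For $t=1,\dots,G$, let $h_t=G^tc$ and
$$\theta_t=\min\{s_{(2)},h_t\}\,\mathbf 1\{c>0,\ s_{(1)}>h_t\}.$$
The terms $\theta_t$ with $h_t\le Gs_{(2)}$ sum to at most $3s^+_{(2)}$, because the $h_t$ grow geometrically. Each other term is at most $(h_t/G)\mathbf 1\{s_{(1)}>h_t\}$.

Selling the top slot to the highest bidder whenever it exceeds $h_t$ is a rule, since that bidder's bid does not affect $c$. Hence $\mathbb E[h_t\mathbf 1\{s_{(1)}>h_t\}]\le\mathrm{OPT}$. It follows that $\sum_t\mathbb E\theta_t\le4\,\mathrm{OPT}$. Fix $t$ with $\mathbb E\theta_t\le4\,\mathrm{OPT}/G$, and write $h=h_t$ and $\theta=\theta_t$.

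**Step 3: core and pool.** Independently of the bids, draw for every $N$-set $T$ a uniformly random subset $P_0(T)$ of size $N/G$. At a given profile, let $T$ be the $N$ highest bidders. Let the core $K$ be the $k$ highest bidders in $T\setminus P_0(T)$.

The members of $P_0(T)$ pay at most $\mathrm{OPT}/G$ in expectation under $x$. Every other bidder outside $K$ has value at most $s_{(k+1)}$. With (7), this gives
$$\mathbb E\Big[\sum_{i\in K}p_i+c\sum_{i\notin K}x_i\Big]\ge\Big(1-\frac{2+r}{G}\Big)\mathrm{OPT}.\tag{8}$$

Apply Lemma 5.1 to obtain $P\subseteq P_0(T)$ of size $Mm$, depending only on $K$ and $P_0(T)$. Fix $T$, $K$ and all bids outside $K\cup P$. The remaining conditions are that each member of $K\cup P$ outranks everyone outside $T$, and that each member of $K$ outranks the rest of $T\setminus P_0(T)$. These are separate lower bounds on the free bids. We therefore have a partition into boxes $\Omega$ with free set $K\cup P$. Both $c$ and $h$ are constant on each $\Omega$.

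**Step 4: select the quiet bidders.** Split $P$ into $M$ groups of size $m$. On each $\Omega$, apply Lemma 5.2 to every group with $V=16/\gamma^2$. This gives a subset of each group with expected gap at most $\delta$.

Let $J$ consist of the $M$ leaders of these subsets, and fix the bids of $P\setminus J$. Being a leader is again a lower bound on one's own bid. So $\Omega$ splits into boxes with free set $K\cup J$. In such a box, $y_j-a_j$ is at most the gap in $j$'s subset. Lemma 5.3 and Jensen's inequality yield
$$\mathbb E[\Delta\mid\Omega]\le\sqrt{M\delta}.$$

**Step 5: glue.** On the refined boxes with $c>0$, use Lemma 5.4. On those with $c=0$, give $x_i$ to each $i\in K$ and nothing to anyone else. On the null set of boxes with an infinite conditional mean, allocate nothing. Glue these allocations and average over the sets $P_0(T)$. The result is a rule that serves only the $N\le N^*$ highest bidders.

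Its revenue is at least the left side of (8), less $r\,\mathbb E\theta\le4r\,\mathrm{OPT}/G$, and less
$$\mathbb E\Big[h\Big(2(k+r)\Delta+\frac{kr}{\sqrt M}\Big)\Big]\le G^G\,\mathbb E[c]\cdot2G^{-G-1}\le\frac{2\,\mathrm{OPT}}{G}.$$
The total loss is at most $(4+5r)\,\mathrm{OPT}/G\le\varepsilon\,\mathrm{OPT}/2$. ∎

## S5 Proof of Theorem 5.5(ii)

**Grid parameters.** Let $A=n^NN\Lambda$, which bounds the number of triples $(T,i,b)$. Let $L$ be the least positive integer with $4NAv_{\Lambda-1}e^{-L^2/2}\le\eta\underline v$. Put
$$\beta=\frac{\eta}{4A\sqrt N(L+1)},\qquad\frac1\kappa=\Big\lceil\frac{2A\sqrt N}{\eta\beta}\Big\rceil.$$
The allocation $\mathbf 1_{C_{ib}}\xi_{ib}$ is monotone and vanishes below $v_b$, so it pays at least $v_b$ per click. Shortlist therefore earns at least the expected optimal value of (4), summed over $T$. It suffices to exhibit good feasible menus.

**Step 1: round the prices.** Let $x$ be the rule from part (i). With $v_\Lambda=\infty$, define
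$$x_{ib}=x_i(\min\{s_i,v_{b+1}\},\mathbf s_{-i})-x_i(\min\{s_i,v_b\},\mathbf s_{-i}).$$
Each $x_{ib}$ is nondecreasing in $s_i$, and it vanishes unless $i$ is shortlisted and $s_i>v_b$.

The parts of $x$ below $v_0$ pay at most $rv_0=\eta\underline v$ in total. Part $b<\Lambda-1$ pays between $v_bx_{ib}$ and $(1+\eta)v_bx_{ib}$. The last part pays between $v_bx_{ib}$ and $v_bx_{ib}+(s_i-\bar v)^+$. Since the bracket is valid,
$$\sum_T\mathbb E_{\mathbf y_{-T}}\sum_{i\in T,\,b}v_b\int_{C_{ib}}x_{ib}\,\phi\ \ge\ (1-\varepsilon/2-3\eta)\,\mathrm{OPT}.\tag{9}$$

**Step 2: smooth.** Fix $T$ and $\mathbf y_{-T}$, and regard $x_{ib}$ as a function on all of $\mathbb R^N$. Put $\tilde x_{ib}(\mathbf g)=\mathbb E\,x_{ib}(\mathbf g+\beta\zeta)$, with $\zeta$ standard Gaussian. Translation and averaging preserve feasibility and monotonicity along $u_i$. The function $\tilde x_{ib}$ is $(1/\beta)$-Lipschitz.

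Let $f=\mathbf 1_{C_{ib}}\phi$ and $\pi_{ib}=\Pr[s_i>v_b\mid\mathbf y_{-T}]$. On every line, $f$ is unimodal, so its total variation there is twice its supremum. The set $\{s_i>v_b\}$ contains $C_{ib}$ and meets each line in a half-line, the whole line, or nothing.

Write $\phi_1$ and $\bar\Phi$ for the one-dimensional Gaussian density and tail. The bound $\phi_1(d)\le(d+1)\bar\Phi(d)$ for $d\ge0$ implies, for every real $d$,
$$\sup_{t>d}\phi_1(t)\le(L+1)\bar\Phi(d)+e^{-L^2/2}.$$
Integrating over the lines parallel to a vector $w$ gives
$$\|f(\cdot+w)-f\|_1\le2\|w\|\big((L+1)\pi_{ib}+e^{-L^2/2}\big).$$
As $\mathbb E\|\zeta\|\le\sqrt N$, smoothing changes $\int x_{ib}f$ by at most $2\beta\sqrt N\big((L+1)\pi_{ib}+e^{-L^2/2}\big)$.

**Step 3: round to the grid.** Set $\xi_{ib}(D)=\inf_D\tilde x_{ib}$ on each cell of bidder $i$'s grid, and extend it as in Section 4.1. This is a menu, and $\xi_{ib}\le\tilde x_{ib}$ everywhere. The menus are therefore feasible.

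Inside the cube, rounding loses at most $\kappa\sqrt N/\beta$ pointwise. The Gaussian mass outside the cube is at most $2Ne^{-L^2/2}$. So Steps 2 and 3 cost each triple $(T,i,b)$ at most
$$v_b\Big(\frac\eta A\,\pi_{ib}+4Ne^{-L^2/2}\Big).$$
By (2), $v_b\,\mathbb E\pi_{ib}\le\mathrm{OPT}$. Summing over the triples, the loss from (9) is at most $2\eta\,\mathrm{OPT}$.

Finally, $\phi$ varies by a factor of at most $e^{NL\kappa}\le e^\eta$ on a cell. Replacing it by its infimum, as (4) does, loses at most another $\eta\,\mathrm{OPT}$. The revenue is thus at least $(1-\varepsilon/2-6\eta)\,\mathrm{OPT}=(1-\varepsilon)\,\mathrm{OPT}$.

**Running time.** For fixed $\varepsilon$, $r$ and $N^*$, the quantities $\Lambda$, $L$ and $1/\kappa$ are polynomial in $n$ and $B$. The grids are cut out by $O(N^2L/\kappa)$ hyperplanes in dimension $N$. In fixed dimension, their arrangement has polynomially many faces and can be enumerated in polynomial time. The volumes in (4) can also be computed in polynomial time.

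Every menu is constant on each face, so each face contributes at most $2^N$ constraints. The constraint matrix has entries in $\{0,\pm1\}$. A linear program with such a matrix can be solved in polynomially many real operations, whatever its objective and right-hand side [14]. The payment (1) is a sum over polynomially many breakpoints, and the lottery involves only $N$ bidders. ∎

## S6 Proof of Proposition 5.7

**The prior.** Let $\mathbf g=(\xi,z,\mathbf g')$ be standard Gaussian in $\mathbb R\times\mathbb R\times\mathbb R^{N-1}$. Let $w_1,\dots,w_N$ be the unit vertices of a regular simplex centered at the origin of $\mathbb R^{N-1}$. For small $t>0$, the unit vectors
$$u_0=(1,1,0)/\sqrt2,\qquad u_j=(0,\sqrt{1-t^2},\,tw_j)\quad(1\le j\le N)$$
form a basis. Define $\mathbf y$ by $\mathbf g=\sum_jy_ju_j$. Its precision matrix is the Gram matrix of the $u_j$. Set
$$s_0=1+y_0/\sqrt2=1+\xi,\qquad s_j=1+t\,y_j/\mathrm{sd}(y_j)\quad(1\le j\le N).$$
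Add an independent *weak* bidder with value $\mathcal N(1-\sqrt t,t^2)$. All limits below take $t\to0$ with $N$ fixed.

Bidder 0 has conditional virtual value
$$\psi=1+\xi-\tfrac1{\sqrt2}R\big((\xi+z)/\sqrt2\big),$$
and under any rule its expected payment is $\mathbb E[x_0\psi]$ [2, 3]. The function $\psi$ is strictly increasing in both $\xi$ and $z$, and it does not depend on $N$ or $t$. Define
$$H(\lambda)=\mathbb E\max\{1+\lambda\,\mathrm{sgn}\,z,\ \psi^+\}.$$
Since $\Pr[\psi<1\mid z]$ is strictly decreasing in $z$,
$$H'(0)=\mathbb E\big[\mathrm{sgn}\,z\cdot\mathbf 1\{\psi<1\}\big]<0.$$
Fix $\lambda_0>0$ with $H(\lambda_0)<H(0)$.

**The optimum.** Sell to bidder 0 when $\psi>1$. Otherwise offer the slot to the weak bidder at price $1-2\sqrt t$. This is a rule, and it shows that $\mathrm{OPT}\ge H(0)-o(1)$.

**Shortlist rules.** Take any rule that serves only the $N$ highest bidders. The weak bidder is among them with probability $o(1)$, so it pays $o(1)$. Put $X=\sum_{j=1}^Nx_j$. Bidders $1,\dots,N$ pay at most $\mathbb EX+o(1)$, and bidder 0 pays at most $\mathbb E[(1-X)\psi^+]$.

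The residual $z_j=\langle u_j,\mathbf g\rangle$ is standard Gaussian, independent of the other bids, and increasing in $y_j$. Monotonicity of $x_j$ gives $\mathbb E[x_j\,\mathrm{sgn}\,z_j]\ge0$. Since $\Pr[\mathrm{sgn}\,z_j\ne\mathrm{sgn}\,z]\to0$, we get $\mathbb E[X\,\mathrm{sgn}\,z]\ge-o(1)$, uniformly over rules. The revenue is therefore at most
$$\mathbb E\big[X(1+\lambda_0\,\mathrm{sgn}\,z)+(1-X)\psi^+\big]+o(1)\le H(\lambda_0)+o(1).$$
Any positive $\varepsilon_0<1-H(\lambda_0)/H(0)$ works once $t$ is small enough. ∎
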